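# The Minimax Query Complexity of Offline Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning without a reward function relies on an expert who compares trajectories, and the learner must decide which ones to show. Pace et al. (2025) propose simulated rollouts and state a query bound that is free of coverage. We determine how much any elicitation strategy can achieve. Consider horizon $H$, concentrability $C$, accuracy $\epsilon$ and a sufficiently large number $M$ of candidate rewards. Strategies that query fresh rollouts need $\Theta(HC\log M/\epsilon^2)$ comparisons, even with an exact simulator, so the coverage-free bound cannot hold. The optimum over all strategies is smaller by exactly a factor of order $\log C$. We attain it by splicing logged trajectories and running sequential tests. With $k$ splices per trajectory, the minimax complexity is

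$$\Theta\left(\frac{H^2\,C\log M}{k\,\epsilon^2\log C}\right).$$

These bounds hold for general finite reward classes and hide only universal constants.

## 1 Introduction

In applications such as intensive care, a reinforcement learning (RL) agent has records of past decisions but can neither experiment nor consult a reward function. It can ask an expert which of two trajectories is better. Expert time is scarce, so the choice of trajectories matters.

Pace et al. (2025) formalize this problem and analyze two strategies. OPRL (Shin et al., 2023) selects trajectories from the log. Its error bound contains a concentrability coefficient, multiplied by an unquantified factor $\alpha\le1$ when the selection is active. Sim-OPRL rolls out candidate policies in a learned model. Its stated bound has no reward concentrability coefficient at all. We ask: *how many queries can the best elicitation strategy save over uniform sampling, and what must it show the expert?*

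We make three contributions. (1) In Section 4, we give **an elicitation algorithm whose cost scales as $C\log M/\log C$** for general finite reward classes. To our knowledge, all earlier guarantees in terms of $C$ and $M$ pay at least $C\log M$. (2) In Section 5, we prove a **matching lower bound for every number of splices** and for unrestricted queries. (3) In Section 6, we show that **policy rollouts cannot obtain this saving**. In the worst case, they are no better than uniform sampling from a Markov behavior policy.

## 2 Related Work

Table 1 compares our results with the closest bounds.

| Work | Queries | Upper bound | Lower bound |
|---|---|---|---|
| Jia et al. (2025) | Passive, Markov log | $H^3C\log M/\epsilon^2$ | No matching bound |
| Ren & Xie (2026) | Passive, Markov log | $\tilde O(H^2C/\epsilon^2)$ | $H^2/\epsilon^2$ at $C=2$ |
| **Theorem 3** | Adaptive rollouts | $HC\log M/\epsilon^2$ | Matching |
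| **Theorem 2** | $k$ splices | $H^2C\log M/(k\epsilon^2\log C)$ | Matching |
| **Theorem 2** | Unrestricted | $HC\log M/(\epsilon^2\log C)$ | Matching |

*Table 1: Query bounds, with returns scaled to $[0,1]$. The upper bound of Ren & Xie also pays for unknown dynamics, and their lower bound is for scalar outcomes.*

**Offline Preference-based RL.** Zhan et al. (2024) analyze pessimism on a fixed preference dataset. Jia et al. (2025) and Ren & Xie (2026) replace trajectory coverage by state-action coverage. Among active methods, Chen et al. (2022) and Yang et al. (2026) obtain bounds through the eluder dimension. These works give no matching lower bound for actively chosen queries.

**Logarithmic savings from adaptivity.** Median elimination removes a factor $\log K$ from the search for a good arm among $K$ (Even-Dar et al., 2006). With noiseless membership queries, $M$ concepts with extended teaching dimension $X$ can be identified in $O(X\log M/\log X)$ queries (Moshkov, 1983; Hegedűs, 1995). That bound is the closest precedent for ours. We must also handle noise, real values and feedback summed over $H$ steps.

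For contextual bandits, Agarwal et al. (2012) prove a lower bound involving $K\log M/\log K$, and we adapt their product construction. Chase et al. (2025) remove the corresponding denominator for bandits with expert advice. In our problem, the type of query decides whether the denominator is present.

**Tools.** We use sequential tests like those for finding a biased coin (Chandrasekaran & Karp, 2014), Winnow-style updates (Littlestone, 1988), a Bernoulli factory (Huber, 2016), and the performance difference identity (Kakade & Langford, 2002).

## 3 Problem Formulation

### 3.1 Preliminaries

**Markov Decision Process.** We consider a finite MDP with $H$ layers, a fixed initial distribution and transition function $T$. Let $\mathcal Z_h$ be the state-action pairs of layer $h$. A *sequence* is any $\tau=(z_1,\dots,z_H)\in\prod_h\mathcal Z_h$, whether or not $T$ can produce it. Its return is $R(\tau)=\sum_hR(z_h)$. Policies may be randomized and history-dependent. Policy $\pi$ has value $V^\pi_{T,R}$ and layer marginals $d_h^\pi$.

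**Preferences.** A query $(\tau_1,\tau_2)$ returns a fresh Bernoulli label with mean $\sigma(R(\tau_1)-R(\tau_2))$, where $\sigma$ is the logistic function.

We write $\rho[g]$ for the integral of $g$ under a measure $\rho$. Logarithms are natural, and $\lesssim,\asymp$ hide universal constants.

### 3.2 Offline Preference Elicitation

The log consists of independent trajectories of a behavior policy $\pi_\beta$ with marginals $\mu_h$.

**Assumption 1 (Rewards).** $R$ belongs to a known class $\mathcal F_R$ of at most $M$ functions. Each gives every sequence a return in $[0,1]$.

**Assumption 2 (Coverage).** For a known $C\ge2$, some optimal policy $\pi^*$ satisfies $d_h^{\pi^*}\le C\mu_h$ for all $h$.

**Definition 1 (Query types).**

- In a *$k$-spliced query*, each sequence is a concatenation of at most $k+1$ time-aligned pieces of logged trajectories. OPRL has $k=0$.
- In a *rollout query*, the learner runs $B\ge2$ fresh episodes under $T$, with any policies, and submits two of them. This covers online elicitation and Sim-OPRL with an exact model.
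- In an *unrestricted query*, both sequences are arbitrary.

**Definition 2 (Minimax query complexity).** Let $N_k$, $N_{\rm roll}$ and $N_{\rm all}$ be the smallest budgets of these three types that yield an $\epsilon$-optimal policy with probability $9/10$ on every instance satisfying Assumptions 1 and 2. To isolate the cost of feedback, the learner is given $T$, $\pi_\beta$ and an unlimited log.

The algorithm of the next section does not need this extra information.

## 4 Preference Elicitation with Sequential Tests

Fix a logged trajectory $\tau^0=(z_h^0)$. Center each $\tilde R\in\mathcal F_R$ by setting $g(z)=\tilde R(z)-\tilde R(z_h^0)$ on $\mathcal Z_h$. This shifts all its returns by a constant. Let $\mathcal F$ be the centered class and $f$ the centered true reward. Let $\nu_h$ be the empirical marginals of the rest of the log, and set

$$L=\log C,\qquad \eta=\frac\epsilon H,\qquad m=\log(20M)+HL,$$

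$$n=\left\lceil\frac{64\,Cm}{H\eta^2L}\right\rceil,\qquad b=1+\left\lceil\frac{18L}{\eta}\right\rceil,\qquad q=\left\lceil\frac1\eta\right\rceil.$$

**Probes.** A *probe* takes pairs $z_h$ and signs $x_h$ from at most $k'=\max\{1,\lfloor k/2\rfloor\}$ layers. It returns $Y\in[-2,2]$ with mean $\sum_hx_hf(z_h)$. Lemma A.1 implements it with $O(1)$ expected $k$-spliced queries. We split the layers into $\lceil H/k'\rceil$ groups of size at most $k'$. A *sweep* probes each group once.

**Regression.** To *regress on* distributions $(\rho_h)$, run $n$ sweeps with independent $z_h\sim\rho_h$ and uniform signs. Return the least-squares fit in $\mathcal F$.

**Tests.** Given a preliminary estimate $f_1$, each layer runs one test at a time. A test draws $z_h\sim\nu_h$ and a uniform sign $\zeta_h$, and starts a counter at $1$.

In each sweep, every group draws uniform signs $x_h$ for its active tests and probes their pairs with signs $x_h\zeta_h$. It then draws $y\in\{\pm1\}$ with mean

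$$\frac16\Big(Y-\sum_hx_h\big(\zeta_hf_1(z_h)+\eta\big)\Big)$$

and adds $w_h=yx_h$ to counter $h$. A test ends when its counter reaches $0$ or $b$. In the second case it *flags* its pair.

Idle layers start new tests at sweeps $1,q+1,2q+1,\dots$. A test *owns* the sweeps from its start until the next start in its layer.

**Suspect pairs.** Call layer $h$ *light* for $g$ if $\nu_h[(g-f_1)^2]\le\eta^2L^2/C$. Let $A_g$ be the set of pairs in these layers where $|g-f_1|>\eta$.

> **Algorithm 1: Reward estimation with sequential tests**
>
> 1. Regress on $(\nu_h)$ to obtain $f_1$.
> 2. Run tests for $n$ sweeps.
> 3. Set $W(g)=1$ for all $g\in\mathcal F$. Process the tests layer by layer, in time order within each layer. For test $i$, with pair $z^{(i)}$, form the list
> $$\mathcal B_i=\Big\{z:\sum_{g:\,z\in A_g}W(g)\ge C^{-1/2}\sum_gW(g)\Big\}.$$
> If the test flagged $z^{(i)}$ and $z^{(i)}\notin\mathcal B_i$, multiply $W(g)$ by $\sqrt C$ for every $g$ with $z^{(i)}\in A_g$.
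> 4. Put $z\in\mathcal Z_h$ in $\mathcal B$ if the layer-$h$ tests with $z\in\mathcal B_i$ own at least half of the $n$ sweeps.
> 5. Regress on $(\nu_h(\cdot\mid\mathcal B))$ to obtain $f_2$, using $\nu_h$ in layers where $\nu_h(\mathcal B)=0$.
> 6. Return $\hat f=f_2$ on $\mathcal B$ and $\hat f=f_1$ elsewhere.

The first regression is short of its usual budget by a factor $\log C$, and the tests locate the errors it leaves. Dismissing an accurate pair has a cost independent of $C$. Finding an error outside the current list raises the log-weight of $f$ by $\frac12\log C$. This imbalance produces the saving.

**Pessimistic policy optimization.** Define the seminorm

$$\|g\|_C=\sum_h\max\big\{d[|g|]:\ 0\le d\le C\nu_h,\ d[1]\le1\big\}.$$

Let $\mathcal G=\{g\in\mathcal F:\|g-\hat f\|_C\le\epsilon\}$. Given a transition confidence set $\mathcal T$ built from the log, output a policy $\hat\pi$ maximizing $\inf_{\tilde T\in\mathcal T,g\in\mathcal G}V^\pi_{\tilde T,g}$. Write

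$$\epsilon_T=\sup_{\tilde T\in\mathcal T,\ \tilde R\in\mathcal F_R}\big(V^{\pi^*}_{T,\tilde R}-V^{\pi^*}_{\tilde T,\tilde R}\big).$$

This is the quantity that Pace et al. bound by their transition term.

**Theorem 1.** *Let $1\le k\le H$ and $\epsilon,\delta\in(0,1)$. Suppose the log has at least $c\,C\log(2HM/\delta)/\epsilon$ trajectories, for a universal $c$. After rescaling the accuracy by constants and combining $O(\log(2/\delta))$ runs of Algorithm 1, this procedure uses*

$$O\left(\frac{H^2C}{k\epsilon^2}\Big(\frac{\log M}{\log C}+H\Big)\log\frac2\delta\right)$$

*$k$-spliced queries. Outside an event of probability $\delta$, if $T\in\mathcal T$ then*

$$V^{\pi^*}_{T,R}-V^{\hat\pi}_{T,R}\le\epsilon_T+\epsilon.$$

The proof is in Appendix A.3.

## 5 Preference Elicitation from Spliced Trajectories

### 5.1 Theoretical Guarantees

At constant confidence, Theorem 1 is optimal in $H$, $C$, $M$, $k$ and $\epsilon$ simultaneously. We prove this in Appendix A.4.

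**Theorem 2.** *Let $\epsilon\le1/16$ and $\log M\ge H\log C$. For every $1\le k\le H$,*

$$N_k\asymp\frac{H^2C\log M}{k\,\epsilon^2\log C},\qquad N_{\rm all}\asymp\frac{HC\log M}{\epsilon^2\log C}.$$

*The lower bound on $N_{\rm all}$ holds with deterministic transitions and a uniform Markov behavior policy. If $H\ge2$, then $N_0=\infty$.*

The last statement uses a behavior policy with memory. Under Markov logging, unmodified trajectories also obtain the factor $1/\log C$ (Appendix A.5).

**Corollary 1.** *In the setting of Theorem 2, if $\pi_\beta$ is Markov, then $O(H^2C\log M/(\epsilon^2\log C))$ queries on unmodified logged trajectories suffice. For bounded $H$, this is optimal among all strategies.*

## 6 Preference Elicitation from Policy Rollouts

### 6.1 Theoretical Guarantees

**Theorem 3.** *Let $\epsilon\le1/4$ and $M\ge\max\{2^{12},B^2(HC)^4\}$. Then*

$$\frac{H\lfloor C\rfloor\log M}{80\,\epsilon^2}\le N_{\rm roll}\lesssim\frac{HC\log M}{\epsilon^2}.$$

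*The lower bound holds with a uniform Markov behavior policy. For any Markov behavior policy, uniform sampling from the log attains the upper bound.*

The proofs are in Appendices A.5 and A.6.

### 6.2 Discussion

**Coverage cannot be removed.** With an unlimited log, Theorem 6.1 of Pace et al. would give $O(\log M/\epsilon^2)$ queries. Theorem 2 shows that no strategy has this guarantee. Their proof bounds the average error of each reward in the confidence set, and then applies that bound to the average of the pointwise maximum. The latter can be much larger.

**The value of active selection.** At a fixed budget, the best strategy reduces the worst-case reward error of uniform sampling from a Markov log by a factor of order $1/\sqrt{\log C}$. This is the minimax counterpart of their $\alpha$. Larger gains on particular problems, such as those in their experiments, remain possible.

**Splices versus a simulator.** Order $\lceil H/\log C\rceil$ splices match an exact simulator, and substantially more outperform it. Under Markov logging with bounded $H$ and large $C$, selection from the log alone outperforms it. A logged state can be shown repeatedly until a test finishes, whereas a rollout may never return to it.

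## 7 Conclusion

We have determined, up to constants, the query complexity of spliced, simulated and unrestricted elicitation. The results assume returns in $[0,1]$ and sufficiently large $M$, and Algorithm 1 enumerates the reward class. Theorem 1 also asks the expert to judge sequences that may violate the dynamics, which Corollary 1 avoids. The exact complexity of dynamically feasible queries at long horizons remains open.

## References

- Agarwal, Dudík, Kale, Langford and Schapire (2012). Contextual bandit learning with predictable rewards. AISTATS.
- Chandrasekaran and Karp (2014). Finding a most biased coin with fewest flips. COLT.
- Chase, Ito and Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint.
- Chen, Zhong, Yang, Wang and Wang (2022). Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. ICML.
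- Even-Dar, Mannor and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR.
- Hegedűs (1995). Generalized teaching dimensions and the query complexity of learning. COLT.
- Huber (2016). Nearly optimal Bernoulli factories for linear functions. Combinatorics, Probability and Computing. arXiv:1308.1562.
- Jia, Rakhlin and Xie (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning.
- Moshkov (1983). Conditional tests. Problemy Kibernetiki.
- Pace, Schölkopf, Rätsch and Ramponi (2025). Preference elicitation for offline reinforcement learning. ICLR. arXiv:2406.18450.
- Ren and Xie (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
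- Shin, Dragan and Brown (2023). Benchmarks and algorithms for offline preference-based reward learning. TMLR.
- Yang et al. (2026). OPRIDE: Offline preference-based reinforcement learning via in-dataset exploration. arXiv:2604.02349.
- Zhan, Uehara, Kallus, Lee and Sun (2024). Provable offline preference-based reinforcement learning. ICLR.

## A Theoretical Details

Appendices A.1–A.3 analyze Algorithm 1. Appendix A.4 proves the lower bound for splices, and Appendices A.5 and A.6 treat Markov logs and rollouts. Both lower bounds use

$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(u'))\big)\le(u-u')^2/8.\tag{1}$$

This holds because the left side is a Bregman divergence of $\log(1+e^u)$, whose second derivative is at most $1/4$.

### A.1 Probes and Least Squares

Given pairs $z_h$ and signs $x_h$ for $h\in I$, build $\tau_1$ from $\tau^0$ by substituting the pairs with $x_h=1$. Build $\tau_2$ by substituting those with $x_h=-1$. Under any candidate reward, the return difference is $\sum_{h\in I}x_hg(z_h)$. Taking all layers and matching the signs to $g$ gives

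$$\sum_h|g(z_h)|\le1\quad\text{for all }g\in\mathcal F\text{ and all sequences}.\tag{2}$$

**Lemma A.1 (Probes).** *A probe can be implemented with $O(1)$ expected $k$-spliced queries.*

*Proof.* For $k\ge2$, the sequences above have at most $2k'\le k$ splices. For $k=1$, take a logged $\tau$ through $z_h$. Compare $(\tau^0_{<h},\tau_{\ge h})$ with $(\tau^0_{\le h},\tau_{>h})$, in the order given by $x_h$.

In both cases we have a coin of bias $p=\sigma(u)$, where $u=\sum_hx_hf(z_h)\in[-1,1]$. Hence $\frac54\max\{p,1-p\}\le0.92$.

Huber (2016, Theorem 1) proves the following for known $a>1$ and $\gamma>0$. If $ap\le1-\gamma$, a coin of bias $ap$ can be simulated exactly with at most $9.5a/\gamma$ expected flips of a $p$-coin. We can therefore flip coins of bias $5p/4$ and $5(1-p)/4$ at constant expected cost.

Draw $j\ge1$ with probability $(4/5)^j/(j\log5)$ and flip each of these coins $j$ times. Let $E_1,E_2$ indicate all heads for the respective coins, and set $Y=(E_1-E_2)\log5$. Then $|Y|<2$, $\mathbb Ej=O(1)$, and

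$$\mathbb EY=\sum_{j\ge1}\frac{p^j-(1-p)^j}{j}=\log\frac p{1-p}=u.\qquad\square$$

**Lemma A.2 (Least squares).** *Let $(X_i,Y_i)$ be independent, with $X_i\sim P_i$, $|Y_i|\le2$ and $\mathbb E[Y_i\mid X_i]=\phi(X_i)$. Suppose $\phi$ lies in a class of at most $M$ functions into $[-1,1]$. With probability at least $19/20$, the least-squares fit satisfies $\sum_iP_i[(\hat\phi-\phi)^2]\le64\log(20M)$.*

*Proof.* Fix a candidate $\tilde\phi$ and put $D_i=(\tilde\phi-\phi)(X_i)$. Its excess loss is $\ell_i=D_i^2-2D_i(Y_i-\phi(X_i))$. Hoeffding's lemma and $|D_i|\le2$ give

$$\mathbb Ee^{-\ell_i/16}\le\mathbb Ee^{-D_i^2/32}\le e^{-\mathbb ED_i^2/64}.$$

Thus $\Pr(\sum_i\ell_i\le0)\le\exp(-\sum_i\mathbb ED_i^2/64)$. A union bound finishes the proof. $\square$

The random signs cancel cross terms between layers. So, with probability at least $19/20$, regression on $(\rho_h)$ returns $\hat g$ with

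$$\sum_h\rho_h[(\hat g-f)^2]\le\frac{64m}{n}\le\frac{H\eta^2L}{C}.\tag{3}$$

### A.2 Analysis of the Tests

Condition on $f_1$ and write $\Delta=f-f_1$. The *drift* of a test $(z,\zeta)$ is $\theta=(\zeta\Delta(z)-\eta)/6$. For the analysis only, let tests that are unfinished at sweep $n$ run to completion.

Tests in the same group share labels and are dependent. The next lemma controls this dependence.

**Lemma A.3 (Layer-by-layer exposure).** *Condition on the entire history of layers $1,\dots,h-1$ and on the past of layer $h$, including its current test. The next increment of counter $h$ has mean between $2\theta_h/3$ and $2\theta_h$.*

*Proof.* Consider one probe, with active layers $I$. By (2), the prescribed mean of $y$ lies in $[-1,1]$, and $\sum_{h\in I}|\theta_h|\le(2+\epsilon)/6<1/2$. Since $\mathbb E[y\mid x]=\sum_hx_h\theta_h$, the increments $w=yx$ have law

$$\Pr(w)=2^{-|I|}\Big(1+\sum_{h\in I}\theta_hw_h\Big).$$

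Summing out a coordinate deletes its term. Each layer chooses its tests using only its own randomness and increments. Hence the joint process of layers $1,\dots,h$ evolves without reference to later layers.

Divide its law by that of layers $1,\dots,h-1$. Besides the independent draws of layer $h$'s tests, what remains is a product over sweeps of the factors

$$\frac12\Big(1+\frac{\theta_hw_h}{1+a}\Big),\qquad a=\sum_{j\in I,\ j<h}\theta_jw_j.$$

The conditional mean is therefore $\theta_h/(1+a)$, with $|a|<1/2$. $\square$

**Lemma A.4 (One test).** *Under this conditioning, a test with drift $\theta$ has flag probability $P$ and expected duration $D$ satisfying:*

1. *$|P-1/b|\le4|\theta|$ and $D\le6b$.*
2. *If $\theta>0$, then $P\ge2\theta/3$.*
3. *If $\theta\le-\eta/12$, then $P\le\eta/C$ and $D\le18/\eta$.*

*Proof.* For independent increments of mean $t$, the gambler's ruin formula gives $P_t=1/\sum_{i=0}^{b-1}r^i$, where $r=(1-t)/(1+t)$.

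For $t\ge0$, the identity $P_t=1-r+r^bP_t$ gives

$$\max\{t,1/b\}\le P_t\le2t+1/b.$$

For $t\le0$, Bernoulli's inequality and the AM–GM inequality give

$$1/b-2|t|\le r^{-b}/b\le P_t\le r^{-(b-1)/2}/b\le e^{-|t|(b-1)}/b.$$

Couple the walks by using a common uniform variable at each step. This places $P$ between $P_{2\theta/3}$ and $P_{2\theta}$. All claims about $P$ follow, using $1/b\le\eta$.

By optional stopping, $bP-1$ is the expected sum of the conditional means. These share a sign and have magnitude at least $2|\theta|/3$. Thus $2|\theta|D/3\le|bP-1|$, which gives $D\le6b$ when $\theta\ne0$. When $\theta=0$, we have $D=b-1$. In case 3, $|bP-1|\le1$ gives $D\le18/\eta$. $\square$

### A.3 Suboptimality of Algorithm 1: Proof of Theorem 1

**Proposition A.5 (Reward estimation).** *For any known distributions $\nu_h$ on logged pairs, the query budget of Theorem 1 suffices to find $\hat f$ with $\|\hat f-f\|_C\le\epsilon$ with probability at least $1-\delta$.*

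*Proof.* Condition on (3) holding for $f_1$. In this proof, "light" means light for $f$. Let $d_h\le C\nu_h$ be any nonnegative measures of mass at most one.

*Layers that are not light.* There are at most $H/L$ of them. By Cauchy–Schwarz,

$$\sum_{h\text{ not light}}d_h[|\Delta|]\le\sqrt{\frac HL\cdot C\sum_h\nu_h[\Delta^2]}\le\epsilon.\tag{4}$$

*Number of flags.* If $|\Delta(z)|\le\eta/2$, case 3 of Lemma A.4 applies. Otherwise the flag probability is at most

$$\eta+\tfrac23(|\Delta(z)|+\eta)\le8\Delta(z)^2/\eta.$$

Each layer starts at most $\lceil n/q\rceil\le2n\eta$ tests. The number $F$ of flags therefore satisfies

$$\mathbb EF\le2n\eta\Big(\frac{H\eta}C+\frac8\eta\sum_h\nu_h[\Delta^2]\Big)\lesssim\frac{nH\eta^2L}{C}\lesssim m.$$

*Number of useful updates.* Let $U$ count the updates in step 3 with $z^{(i)}\in A_f$. Every update at most doubles the total weight, because its pair lies outside the current list. Hence $C^{U/2}=W(f)\le M2^F$, and

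$$\mathbb EU\lesssim m/L.$$

*Light layers, outside the list.* For a set $S$, define

$$e_h(S)=\nu_h\big[(|\Delta|-\eta)_+\mathbf 1_{S^c}\big].$$

Expose the tests in the order of step 3. The earlier tests determine both $\mathcal B_i$ and whether test $i$ starts by sweep $n$.

Suppose test $i$ lies in a light layer $h$. Its sign $\zeta$ matches the sign of $\Delta$ with probability $1/2$. By case 2 of Lemma A.4, it eventually flags a pair in $A_f\setminus\mathcal B_i$ with conditional probability at least $e_h(\mathcal B_i)/18$. At most one test per layer is unfinished at sweep $n$, and $H\le m/L$. Therefore

$$\mathbb E\sum_{h\text{ light}}\ \sum_{i\text{ in layer }h}e_h(\mathcal B_i)\le18(\mathbb EU+H)\lesssim m/L.$$

In a light layer, $\nu_h(|\Delta|>\eta/2)\le4L^2/C$. The number $O_i$ of sweeps owned by test $i$ thus has conditional mean at most

$$q+\frac{18}\eta+\frac{24bL^2}C\lesssim\frac1\eta,$$

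since $L^3/C$ is bounded. Step 4 ensures $\frac n2e_h(\mathcal B)\le\sum_iO_ie_h(\mathcal B_i)$, where the sum is over layer $h$. Consequently,

$$\mathbb E\sum_{h\text{ light}}e_h(\mathcal B)\lesssim\frac m{n\eta L}\lesssim\frac\epsilon C.$$

By Markov's inequality, with probability at least $19/20$, all choices of $(d_h)$ satisfy

$$\sum_{h\text{ light}}d_h[|\Delta|\mathbf 1_{\mathcal B^c}]\le H\eta+C\sum_{h\text{ light}}e_h(\mathcal B)\lesssim\epsilon.\tag{5}$$

*Inside the list.* For all $g$ and $h$, we have $\nu_h(A_g)\le L^2/C$. Two applications of Markov's inequality give $\nu_h(\mathcal B_i)\le L^2/\sqrt C$ and $\nu_h(\mathcal B)\le2L^2/\sqrt C$. When (3) holds for $f_2$, Cauchy–Schwarz yields

$$\sum_hd_h[|f_2-f|\mathbf 1_{\mathcal B}]\le\sqrt{H\cdot2L^2\sqrt C\cdot\frac{H\eta^2L}C}=\epsilon\sqrt{\frac{2L^3}{\sqrt C}}\lesssim\epsilon.\tag{6}$$

*Combining the bounds.* Equations (4)–(6) give $\|\hat f-f\|_C\lesssim\epsilon$. The $3n$ sweeps cost $O(nH/k)$ queries in expectation. Abort a run, returning zero, if it would exceed twenty times this bound. The total failure probability is at most $1/5$.

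Rescale the accuracy so that a successful run has error at most $\epsilon/3$, and make $O(\log(2/\delta))$ independent runs. With probability at least $1-\delta$, a strict majority succeed. Return an estimate within $2\epsilon/3$ of a strict majority of the estimates. One exists, and any such estimate is within $\epsilon$ of $f$. $\square$

*Proof of Theorem 1.* Condition on $\tau^0$, and let $N$ be the number of remaining trajectories. Put

$$\omega_h=d_h^{\pi^*}/\mu_h\in[0,C],\qquad a_g=\sum_hd_h^{\pi^*}[|g-f|].$$

For one logged trajectory, $\sum_h\omega_h(z_h)|g-f|(z_h)$ has mean $a_g$ and lies in $[0,2C]$ by (2). Chernoff bounds show that, except with probability $(H+M)e^{-N\epsilon/(16C)}$,

$$\nu_h[\omega_h]\le2\ \text{ for all }h,\qquad\sum_h\nu_h[\omega_h|g-f|]\ge a_g/2\ \text{ whenever }a_g\ge\epsilon.$$

The measures $\omega_h\nu_h/2$ are then admissible in the seminorm. Hence $a_g\le\max\{\epsilon,4\|g-f\|_C\}$ for all $g\in\mathcal F$.

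On the event of Proposition A.5, we have $f\in\mathcal G$ and $a_g\le8\epsilon$ for all $g\in\mathcal G$. If $T\in\mathcal T$, then

$$V^{\hat\pi}_{T,f}\ge\inf_{\tilde T,g}V^{\hat\pi}_{\tilde T,g}\ge\inf_{\tilde T,g}V^{\pi^*}_{\tilde T,g}\ge V^{\pi^*}_{T,f}-\epsilon_T-8\epsilon.$$

Rescaling $\epsilon$ and $\delta$ completes the proof. $\square$

### A.4 Lower Bound for Spliced Queries: Proof of Theorem 2

The upper bounds follow from Theorem 1 with $\mathcal T=\{T\}$.

**Instance.** Set

$$K=\lfloor C\rfloor,\qquad J=\max\{1,\lfloor H/2\rfloor\},\qquad S=\Big\lfloor\frac{\log M}{J\log K}\Big\rfloor\ge1,\qquad\lambda=\frac{8\epsilon}J.$$

The state is a context $s\in[S]$, drawn uniformly and kept throughout the episode. There are $K$ actions. The behavior policy draws one action uniformly and repeats it. Every policy then satisfies $d_h^\pi\le K\mu_h$.

Steps $2j-1$ and $2j$ form block $j$, and each $c=(s,j)$ is a *cell*. For $v\in[K]^{S\times J}$, the reward $R_v$ pays $\lambda$ for playing $v_c$ at step $2j-1$. It also pays $\lambda$ for avoiding $v_c$ at step $2j$. A leftover step pays nothing, and for $H=1$ the second step is omitted. There are at most $M$ rewards, and all returns lie in $[0,16\epsilon]\subseteq[0,1]$.

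**Form of a query.** A block containing the pairs $(s,a),(s',a')$ pays

$$\lambda+\lambda\big(\mathbf 1\{a=v_{s,j}\}-\mathbf 1\{a'=v_{s',j}\}\big).$$

The indicators cancel unless a splice falls inside the block, and different blocks involve different cells. Each $k$-spliced sequence therefore has a coefficient vector of squared norm at most $2k$. The return difference of a query has the form

$$\lambda\sum_cx_c(v_c),\qquad\sum_c\|x_c\|_2^2\le8k,$$

where the vectors $x_c\in\mathbb R^K$ depend only on the query. This also holds for $H=1$ with $k=1$. For unrestricted queries it holds with $k=H$, under any behavior policy, including the uniform Markov one.

**One cell.** Draw $v$ uniformly and consider a learner making at most $N$ queries. The *load* of cell $c$ is $\sum_t\|x_{t,c}\|_2^2$. Put $\ell=K/(4\lambda^2)$. Let $\hat a_c$ be the action at step $2j-1$ in a rollout of the output policy from context $s$.

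Fix $c$ and the other coordinates of $v$. Halt the learner, with no output, before any query that would raise this load above $\ell$. Let $P_a$ be its law when $v_c=a$. Let $P_0$ be its law when the term $x_c(v_c)$ is deleted from every return difference. By (1) and the chain rule,

$$\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{\lambda^2\ell}{8K}=\frac1{32}.$$

Pinsker's and Jensen's inequalities then give, for the original learner,

$$\Pr(\hat a_c=v_c\text{ and the load of }c\text{ is at most }\ell)\le\frac1K+\frac18\le\frac58.$$

**All cells.** Suppose $64kN\le SJ\ell$. The total load is at most $8kN$, so at most one eighth of the cells have load above $\ell$.

Let $X\in[0,1]$ be the average over cells of the probability that the output policy misses $v_c$. Then $\mathbb EX\ge1/4$, so $\Pr(X>1/8)\ge1/7$. The suboptimality is at least $J\lambda X=8\epsilon X$, and the learner fails with probability greater than $1/10$.

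For $k=0$ and $H\ge2$, this applies to every $N$. For $k\ge1$, success requires

$$N>\frac{SJ\cdot KJ^2}{2^{14}k\epsilon^2}\gtrsim\frac{H^2C\log M}{k\epsilon^2\log C}.\qquad\square$$

### A.5 Markov Sampling: Corollary 1 and the Upper Bound of Theorem 3

Let $\rho$ be the Markov policy $\rho(a\mid s)=\mu_h(a\mid s)$. By induction on $h$, its marginals are $\mu_h$. Write $P_\rho$ for its trajectory law, which is the law of the log when $\pi_\beta$ is Markov. With $\omega_h$ as in Appendix A.3, define

$$\bar\omega_h(s)=\frac{d_h^{\pi^*}(s)}{\mu_h(s)},\qquad\Xi(\tau)=\sum_h\big(\omega_h(s_h,a_h)-\bar\omega_h(s_h)\big).$$

Under $P_\rho$, the summands are martingale differences with second moments at most $C$. Thus $P_\rho[\Xi]=0$ and $P_\rho[\Xi^2]\le HC$.

For an additive reward $g$, summand $h$ is orthogonal to the rewards before step $h$. Its inner product with the remaining rewards is the advantage function of $\rho$, averaged under $d_h^{\pi^*}$. These advantages telescope, giving

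$$V^{\pi^*}_{T,g}-V^\rho_{T,g}=P_\rho[\Xi g].$$

Given a set $\mathcal G$ containing $f$, choose the policy maximizing $\min_{g\in\mathcal G}(V^\pi_{T,g}-V^\rho_{T,g})$. Its suboptimality is at most

$$\max_{g\in\mathcal G}\big|P_\rho[\Xi(g-f)]\big|.\tag{7}$$

**Theorem 3, upper bound.** Query $N$ independent pairs from $P_\rho$ and apply Lemma A.2 to the preference probabilities. Since $\sigma'\ge1/6$ on $[-1,1]$, the fit satisfies $\mathrm{Var}_{P_\rho}(\hat f-f)\le\beta$ with probability at least $19/20$, for some $\beta\asymp\log(20M)/N$.

Take $\mathcal G=\{g\in\mathcal F:\mathrm{Var}_{P_\rho}(g-\hat f)\le\beta\}$. By Cauchy–Schwarz, (7) is at most $2\sqrt{HC\beta}$. $\square$

**Corollary 1.** Apply Proposition A.5 to a single layer whose elements are whole trajectories, with $\nu_1=P_\rho$ and accuracy $\epsilon/(4H)$. Every query then compares a logged trajectory with $\tau^0$, and the cost is as stated.

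Let $\mathcal G$ be the ball of radius $\epsilon/(4H)$ around $\hat f$ in the resulting seminorm. Both $\omega_hP_\rho$ and $\bar\omega_hP_\rho$ are probability measures bounded by $CP_\rho$. Hence (7) is at most $2H\max_{g\in\mathcal G}\|g-f\|_C\le\epsilon$. Optimality for bounded $H$ follows from Theorem 2. $\square$

### A.6 Lower Bound for Rollouts: Proof of Theorem 3

**Instance.** Let $K=\lfloor C\rfloor$ and $\lambda=4\epsilon/H$. At each step, the state is a fresh uniform vector $s\in[K]^M$, regardless of earlier actions. For $i\in[M]$, set

$$R_i(s,a)=\lambda\mathbf 1\{a=s(i)\}.$$

The optimal value is $4\epsilon\le1$. The uniform behavior policy covers every policy with coefficient $K$.

**A policy suits few rewards.** Suppose a policy is $\epsilon$-optimal for all $i$ in a set $I$. Let $\varphi_a$ be the fraction of $i\in I$ with $s(i)=a$. Averaging over steps and over $I$ gives

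$$\frac34\le\mathbb E\max_a\varphi_a\le\Big(\mathbb E\sum_a\varphi_a^2\Big)^{1/2}\le\Big(\frac1K+\frac1{|I|}\Big)^{1/2}.$$

Hence $|I|\le16$.

**Stopped likelihood ratios.** We may assume the learner makes exactly $N$ queries. Let $P_i$ be the law of the interaction under $R_i$, and $P_0$ its law when the labels are fair coins. Let $\Lambda_t(i)$ be the likelihood ratio of $P_i$ to $P_0$ after $t$ queries. Let $t_i$ be the first time this ratio exceeds $\sqrt M$. Before query $t+1$, define

$$p_i=\Lambda_t(i)\mathbf 1\{t<t_i\}/M.$$

Then $p_i\le M^{-1/2}$ and $\mathbb E_0\sum_ip_i\le1$. These weights are independent of the states in the next $B$ episodes.

**Information in one query.** For one such episode, define $\xi_i\in\mathbb R^{H\times K}$ by

$$\xi_i(h,a)=\mathbf 1\{s_h(i)=a\}-1/K.$$

These vectors are independent and centered, with $\|\xi_i\|_2^2\le H$. Their common covariance $\Gamma$ has operator norm at most $1/K$.

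Let $x$ be the indicator vector of the actions taken, so that $\|x\|_2^2=H$. The return under $R_i$ is $\lambda(\langle\xi_i,x\rangle+H/K)$. Put $E=\sum_ip_i(\xi_i\xi_i^\top-\Gamma)$. However the actions are chosen,

$$\sum_ip_i\langle\xi_i,x\rangle^2\le\frac HK\sum_ip_i+H\|E\|_F.$$

Independence gives $\mathbb E_0\|E\|_F^2\le H^2\,\mathbb E_0\sum_ip_i^2\le H^2M^{-1/2}$. The expected maximum of $\|E\|_F$ over the $B$ episodes is therefore at most $H\sqrt B\,M^{-1/4}\le1/K$.

It follows that each submitted episode has $\mathbb E_0\sum_ip_i\langle\xi_i,x\rangle^2\le2H/K$. If $u_i$ is the return difference of the query under $R_i$, then

$$\mathbb E_0\sum_ip_iu_i^2\le8\lambda^2H/K.$$

Apply (1), change measure from $P_i$ to $P_0$, and sum over the queries. This yields

$$\frac1M\sum_i\mathbb E_i\log\Lambda_{N\wedge t_i}(i)\le\frac{N\lambda^2H}K.$$

**Success probability.** The negative part of each stopped log-ratio has $P_i$-expectation at most $1$, because $x\log(1/x)\le1$. Therefore

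$$\frac1M\sum_iP_i(t_i\le N)\le\frac{2(N\lambda^2H/K+1)}{\log M}.$$

On the event $\{t_i>N\}$, we have $P_i\le\sqrt M\,P_0$. Each output policy suits at most $16$ rewards. The average success probability is thus at most

$$\frac{16}{\sqrt M}+\frac2{\log M}+\frac{2N\lambda^2H}{K\log M}\le\frac12+\frac{32N\epsilon^2}{HK\log M}.$$

For this to reach $9/10$, we need $N\ge HK\log M/(80\epsilon^2)$. $\square$
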